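\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{On Achieving $\frac{K-1}{K}$ Secure DoF in the Single-Antenna MAC
Without Random Binning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Bagherikaram, Motahari and Khandani
that the real $K$-user Gaussian Multiple-Access-Channel (MAC) with an external
eavesdropper supports $\frac{K-1}{K}$ Secure Degrees-of-Freedom (S-DoF) for
almost all fixed, known channel gains. Each user sends a random point of a
shifted integer lattice, weighted by a band-limited density. The intended
receiver reduces its signal modulo an integer and obtains an ordinary additive
noise channel. The Poisson summation formula and a union bound show that the
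distribution of the eavesdropper's signal does not depend on the shifts. Hence
no wiretap code is needed, and under a constraint on the expected power the
leakage is exactly zero at every block length.
\end{abstract}

\section{Introduction}
In Shannon's formulation \cite{Sh49}, a message is secret if it is independent
of what the eavesdropper observes. The wiretap coding theorems of
\cite{Wy,CK} ask only that the leakage per channel use vanish, and they achieve
this by random binning. For the Gaussian MAC with an external eavesdropper,
the secrecy rates obtained from Gaussian codebooks \cite{TY} stay bounded as
the power grows, whereas structured codes give a positive S-DoF \cite{HY}. The
main result of \cite{BMK}, its Theorem~2, is that $K$ users can achieve a total
S-DoF of $\frac{K-1}{K}$ for almost all channel gains. Its proof combines real
alignment \cite{MGK} with a multi-user binning argument.

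Several other proofs are known. Reference \cite{BS} uses nested lattices,
compute-and-forward and binning. In reference \cite{XU}, Xie and Ulukus show
that the optimal total S-DoF is $\frac{K(K-1)}{K(K-1)+1}$ for almost all gains.
They also achieve $\frac{K-1}{K}$ with one sender and $K-1$ helpers, which is
the simplest earlier proof that we know. A variant \cite{XUb} works without the
eavesdropper's gains, and in that setting $\frac{K-1}{K}$ is optimal
\cite{MXU}. The proofs in \cite{BMK,XU,XUb} share one plan. They bound a
minimum distance by the Khintchine-Groshev theorem, deduce a symbol error
probability, apply Fano's inequality, bound the information that still leaks,
and remove this leakage by a wiretap coding theorem.

In this paper, we choose the input distribution so that a single channel use
leaks nothing. Any ordinary error-correcting code is then secure, and the only
coding theorem we need is Shannon's theorem for a point-to-point discrete
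channel. The wiretap theorem, the leakage estimate, Fano's inequality and the
minimum distance analysis all drop out. The conclusion is also stronger than
that of \cite{BMK}, since under the constraint $\E[X_k^2]\le P$ the messages
are secret in Shannon's original sense.

The scheme builds on two earlier ideas. The first is to align the random parts
of all the signals at the intended receiver and let them spread out at the
eavesdropper. This is the blind jamming of \cite{XUb}, which draws on
\cite{KZ}; we remove the aligned part by a modulo operation, as is usual in
lattice coding \cite{EZ}. The second, due to Vatedka, Kashyap and Thangaraj
\cite{VKT}, is to obtain exact independence by sampling a band-limited density
on lattice cosets. They use it for a two-way relay with equal gains. Reference
\cite{VK} extends it to rational gain ratios by an argument on disjoint Fourier
supports, which we follow, and observes that for an irrational ratio a
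noiseless relay can recover both lattice points. Our additional step is to let
one user add a band-limited noise of fixed power. Only finitely many harmonics
then survive, and a union bound disposes of them for almost all gains. This
bound is the standard proof of the convergence half of Khintchine's theorem
(see \cite{Sch}), and we include it.

Section II fixes the model and states the two textbook results that we use.
Section III contains the theorem and its proof, and Section IV concludes. The
Appendix treats a power constraint imposed on every transmitted block.

\section{Preliminaries}
We use the model of \cite{BMK}. There are $K\ge2$ users, indexed by
$\mathcal{K}=\{1,\dots,K\}$. In each channel use, the intended receiver and the
eavesdropper observe, respectively,
\begin{equation}
Y=\sum_{k=1}^{K}h_kX_k+N_1,\qquad Z=\sum_{k=1}^{K}h_{k,e}X_k+N_2 .
\end{equation}
The gains are real, fixed and known to all parties. The noises are standard
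Gaussian, independent over time and independent of the inputs. The inputs are
real and must satisfy $\E[X_k^2]\le P$.

The messages $W_1,\dots,W_K$ are independent, and $W_k$ is uniform on a set of
size $\lceil 2^{nR_k}\rceil$. User $k$ maps $W_k$ to $X_k^n$ using private
randomness. The rates $(R_1,\dots,R_K)$ are \emph{securely achievable} if there
are codes for which, as $n\to\infty$, the receiver recovers all the messages
from $Y^n$ with average error probability tending to zero, and
\begin{equation}\label{secrecy}
\Delta_{\mathcal S}=\frac{H(W_{\mathcal S}|Z^n)}{H(W_{\mathcal S})}\to1
\quad\text{for all nonempty }\mathcal S\subseteq\mathcal K .
\end{equation}
A total S-DoF of $\eta$ is achievable if there are securely achievable rates
with $\sum_kR_k/(\frac12\log P)\to\eta$ as $P\to\infty$.

Logarithms are to base $2$. We write $e(x)=\exp(2\pi ix)$, and $\|x\|$ denotes
the distance from $x$ to the nearest integer. We use the following two results.

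\emph{1) Channel coding theorem \cite{Sh48}:} For a discrete memoryless channel
with finite alphabets and any input distribution, every rate below the mutual
information between input and output is achieved by codes whose error
probability tends to zero with the block length.

\emph{2) Poisson summation formula \cite[Ch.~5]{SS}:} For a Schwartz function
$F$ on $\R$ and any $m\in\R$,
\begin{equation}\label{poisson}
\sum_{v\in m+\Z}F(v)=\sum_{j\in\Z}e(jm)\int F(x)e(-jx)\,dx .
\end{equation}

\section{S-DoF of the Single-Antenna MAC}
\begin{thm}\label{main}
For almost all channel gains, the $K$-user Gaussian single-antenna MAC with the
constraint $\E[X_k^2]\le P$ achieves a total S-DoF of $\frac{K-1}{K}$.
Moreover, the codes can be chosen so that the users have equal rates and $Z^n$
is independent of $(W_1,\dots,W_K)$ for every $n$.
\end{thm}

We prove the theorem in five steps. Discarding a null set, assume that all the
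gains are nonzero, and put
\[
\theta_k=\frac{h_{k,e}/h_k}{h_{1,e}/h_1},\qquad\text{so that }\theta_1=1 .
\]

\subsubsection{Encoding}
Fix an even Schwartz probability density $f$ whose characteristic function
$\varphi(t)=\int f(x)e(tx)\,dx$ vanishes for $|t|\ge1$. For example, take a
smooth, real, even function $b$ supported in $[-\frac12,\frac12]$ with
$\int b^2=1$, and let $f$ be the square of its Fourier transform; then
$\varphi=b*b$. Let $\sigma^2$ be the variance of $f$. The following lemma is a
one-dimensional form of \cite[Prop.~5]{VKT}.

\begin{lem}\label{sample}
Let $Q\ge2$ and $m\in\R$. The weights $Q^{-1}f(v/Q)$, $v\in m+\Z$, form the
distribution of a random variable $V$ with $\E[V^2]=\sigma^2Q^2$ and
\begin{equation}\label{cf}
\E[e(tV)]=\sum_{j\in\Z}e(jm)\,\varphi\big(Q(t-j)\big).
\end{equation}
\end{lem}
\begin{IEEEproof}
By (\ref{poisson}), $\sum_vQ^{-1}f(v/Q)e(tv)$ equals the right side of
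(\ref{cf}). For $|t|\le\frac12$ this is just $\varphi(Qt)$. Its value at $t=0$
shows that the weights sum to one, and its second derivative there gives
$\E[V^2]$.
\end{IEEEproof}

The scheme has two parameters, an integer $D\ge2$ and a real number $Q\ge2$.
To send a symbol $s_k\in\{0,\dots,D-1\}$, user $k$ draws $V_k$ as in
Lemma~\ref{sample} with $m=s_k/D$. User $1$ also draws $U$ with density $f$.
The channel inputs are
\begin{equation}\label{input}
X_1=\frac{DV_1+U}{h_1},\qquad X_k=\frac{DV_k}{h_k}\quad(k\ge2).
\end{equation}
All draws are made independently, and afresh in each channel use. Whatever the
symbols are,
\begin{equation}\label{power}
\E[X_k^2]\le\frac{\sigma^2(D^2Q^2+1)}{\min_lh_l^2}.
\end{equation}

\subsubsection{Decoding}
The intended receiver observes $Y=\sum_kDV_k+U+N_1$, and $DV_k$ is an integer
congruent to $s_k$ modulo $D$. Therefore,
\begin{equation}\label{adder}
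\lfloor Y\rfloor\equiv s_1+\dots+s_K+\xi\pmod D,
\end{equation}
where $\xi=\lfloor U+N_1\rfloor$. The distribution of $\xi$ does not depend on
$D$, $Q$ or the symbols. Since $\xi$ is an integer with finite variance,
$H(\xi)$ is a finite constant.

\subsubsection{Error Probability Analysis}
The users take turns. In its own $\lfloor n/K\rfloor$ channel uses, user $k$
takes its symbols from a codeword for $W_k$. At all other times it transmits
(\ref{input}) with $s_k=0$. By (\ref{adder}), each user then has the discrete
memoryless channel $s\mapsto s+\xi\bmod D$. For a uniform input, the mutual
information is $\log D-H(\xi\bmod D)\ge\log D-H(\xi)$. Hence, for large $D$,
the channel coding theorem gives codes of rates
\begin{equation}\label{rate}
R_k=\frac{\log D-H(\xi)-1}{K}>0
\end{equation}
whose error probabilities tend to zero as $n\to\infty$.

\subsubsection{Equivocation Calculation}
We now choose $Q$ so that the distribution of $Z$ does not depend on the
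symbols. For integers $q\ge1$, let
$\psi(q)=\big(q\log^2(2q)\big)^{-1/(K-1)}$. This function is decreasing, and
$\psi(1)=1$.

\begin{lem}\label{union}
For almost all $(\theta_2,\dots,\theta_K)\in\R^{K-1}$, there is a constant
$c\in(0,1]$ such that
\begin{equation}\label{dioph}
\max_{2\le k\le K}\|q\theta_k\|\ge c\,\psi(q)\quad\text{for all integers }q\ge1 .
\end{equation}
\end{lem}
\begin{IEEEproof}
By periodicity, we may take the $\theta_k$ independent and uniform on $[0,1]$.
For each $q$, the numbers $q\theta_k\bmod1$ are again independent and uniform.
So (\ref{dioph}) fails with probability at most
$(2c)^{K-1}\sum_q1/(q\log^2(2q))$. The series converges, so this bound tends to
zero with $c$.
\end{IEEEproof}

When the other gains are fixed, $(\theta_2,\dots,\theta_K)$ is an invertible
linear function of $(h_{2,e},\dots,h_{K,e})$. By Fubini's theorem, almost all
channel gains therefore satisfy (\ref{dioph}) for some $c\in(0,1]$. Fix such
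gains and set
\begin{equation}\label{Q}
Q=\frac{1+\max_{k\in\mathcal K}|\theta_k|}{c\,\psi(D)}\ge2 .
\end{equation}

The eavesdropper observes $Z=(Dh_{1,e}/h_1)\,T+N_2$, where
$T=U/D+\sum_k\theta_kV_k$. For fixed symbols $\mathbf s=(s_1,\dots,s_K)$,
independence and (\ref{cf}) give
\begin{equation}\label{eve}
\E[e(tT)]=\sum_{\mathbf j\in\Z^K}e\Big(\frac{\mathbf j\cdot\mathbf s}{D}\Big)\,
\varphi\Big(\frac tD\Big)\prod_{k=1}^K\varphi\big(Q(\theta_kt-j_k)\big).
\end{equation}
We claim that only $\mathbf j=\mathbf 0$ contributes. A nonzero term requires
$|t|<D$ and $|\theta_kt-j_k|<1/Q$ for all $k$. Since $\theta_1=1$, it follows
that $|j_1|\le D$ and that, for all $k$,
\begin{equation}\label{near}
|\theta_kj_1-j_k|\le|\theta_k||j_1-t|+|\theta_kt-j_k|<c\,\psi(D).
\end{equation}
If $j_1\ne0$, this contradicts (\ref{dioph}) with $q=|j_1|$, because
$\psi(D)\le\psi(q)$. Thus $j_1=0$, and (\ref{near}) gives $|j_k|<1$ for all
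$k$. This proves the claim.

The term $\mathbf j=\mathbf 0$ does not involve $\mathbf s$. Hence the
characteristic function of $T$, and with it the distribution of $Z$, is the
same for all $\mathbf s$. Given the messages, the $n$ components of $Z^n$ are
independent and each has this one distribution. So $Z^n$ is independent of
$(W_1,\dots,W_K)$, and $\Delta_{\mathcal S}=1$ for every nonempty $\mathcal S$.

\subsubsection{S-DoF Calculation}
Let $P_D$ be the right side of (\ref{power}), with $Q$ given by (\ref{Q}). It
increases with $D$, and
\[
\tfrac12\log P_D=\tfrac{K}{K-1}\log D+O(\log\log D).
\]
For large $P$, choose $D$ with $P_D\le P<P_{D+1}$. The power constraint then
holds, and (\ref{rate}) gives
\[
\sum_{k=1}^KR_k=\frac{K-1}{K}\cdot\frac12\log P-O(\log\log P),
\]
where the implied constant depends on $K$ and the gains. Thus
$\eta=\frac{K-1}{K}$, which proves Theorem~\ref{main}.\hfill$\blacksquare$

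\begin{rem}
Reference \cite{BMK} derives its S-DoF theorem from a rate region for the
discrete memoryless MAC, its Theorem~1. We neither use nor reprove that
statement, which is too strong as printed. For binary inputs with
$Y=(X_1,X_2)$ and $Z=X_1$, the printed region contains $R_1=R_2=\frac13$.
However, $I(W_1;Z^n)=I(W_1;Y^n)$ for every code, so user $1$ has no positive
secrecy rate. See \cite{CKV} for an achievable region for the discrete
memoryless MAC.
\end{rem}

\section{Conclusion}
We showed that a total S-DoF of $\frac{K-1}{K}$ is achievable for almost all
gains by means of ordinary channel codes and a symbol-by-symbol randomization.
Reliability follows from the congruence (\ref{adder}), and secrecy follows from
the identity (\ref{eve}), in which every term that involves the symbols
vanishes.

\appendix[Power Constraint on Every Block]
The inputs (\ref{input}) meet the power constraint in expectation, for every
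message and every channel use. Suppose that $\sum_{i=1}^nX_{k,i}^2\le nP$ is
required of every transmitted block instead. We show that the same S-DoF is
achievable under the secrecy criterion (\ref{secrecy}) of \cite{BMK}. Exact
independence is not claimed in this case.

Run the scheme with power $P/2$, which does not change the S-DoF, and let a
user send the zero block whenever its block has energy above $nP$. Let $B$ be
the indicator that some user does so. Differentiating four times in the proof
of Lemma~\ref{sample} shows that $\E[V^4]$ is finite and does not depend on
$m$. Given the messages, the inputs are independent over time, so Chebyshev's
inequality gives $\delta_n=\Pr(B=1)\to0$. The error probability grows by at
most $\delta_n$. The eavesdropper's new observation $\widetilde Z^n$ equals
$Z^n$ when $B=0$, and $I(W_{\mathcal K};Z^n)=0$. Hence
\begin{align*}
I(W_{\mathcal K};\widetilde Z^n)
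&\le I(W_{\mathcal K};B|Z^n)+I(W_{\mathcal K};\widetilde Z^n|Z^n,B)\\
&\le1+\delta_n\sum_k\log\lceil2^{nR_k}\rceil=o(n).
\end{align*}
Since all the rates are positive, (\ref{secrecy}) follows.

\end{document}
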